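# Faster randomized approximation of machine allocation with polynomially growing costs and a small WIP tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the purchase of machines for an open network of $J$ M/M/m workstations under a ceiling on work-in-process (WIP). The cost functions are convex, and we assume that they grow by at most a constant factor when the number of machines doubles, as linear costs do. We give a randomized algorithm whose allocation has WIP at most $1+\eta$ times the ceiling and, with probability at least $1/2$, cost at most $1+\varepsilon$ times the optimum. It uses $\tilde O(\min\{N,J\varepsilon^{-1/2}\}+\varepsilon^{-12/7})$ arithmetic operations and function evaluations, where $N$ is the number of machines needed for stability. The dependence on $1/\eta$ is only polylogarithmic. For such tolerances the best earlier exponent known to us is $1.834$, obtained from fast $(\min,+)$-convolution; ours is $12/7<1.715$. The same exponent is attained for the 0–1 knapsack problem with integer weights and exact capacity, when the error allowed is $\varepsilon$ times the total profit.

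**Keywords:** Server allocation, queueing network, marginal analysis, knapsack problem, approximation scheme

## 1. Introduction

A plant can shorten its lead times by buying machines, and its designer would like to reach a prescribed performance with the smallest investment. Boxma, Rinnooy Kan and van Vliet (1990) formulated this as the server allocation problem (SA): minimize a separable convex cost $F(m)$ over the machine counts $m$, subject to a ceiling $W_{\mathrm T}$ on the WIP $L(m)$. Their algorithm repeatedly buys the machine with the least cost per unit of WIP saved. They proved that the resulting allocations $c^0,\dots,c^p$ are undominated, and that an optimal allocation $c^*$ satisfies
$$F(c^{p-1})<F(c^*)\le F(c^p).$$

The gap in this estimate is the price of the last machine, which may be a large part of the investment. We ask how quickly it can be reduced to any desired fraction $\varepsilon$. For general knapsack problems, the time needed is governed by the complexity of $(\min,+)$-convolution. A manufacturing network has more structure. Every workstation must be equipped merely to keep the system stable, and machines far beyond that level have a negligible effect. Hence all the machines worth considering together cost little more than the optimum. We show that this property permits a faster algorithm.

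We assume that $F_j(2k)\le 2^dF_j(k)$ for each workstation $j$ and a fixed $d$. Our main result, Theorem 2, is a randomized algorithm that returns an allocation $m$ with $L(m)\le(1+\eta)W_{\mathrm T}$ and, with probability at least $1/2$,
$$F(m)\le(1+\varepsilon)F(c^*).$$
It takes
$$\tilde O\big(\min\{N,\,J\varepsilon^{-1/2}\}+\varepsilon^{-12/7}\big)$$
operations. Here $J$ counts the workstations, $N$ counts the machines in the smallest stable allocation, and $\tilde O$ hides a polynomial in $\log(N/(\varepsilon\eta))$. Thus $\eta$ plays the part of the numerical precision with which WIP is compared to its target. For the underlying knapsack problem with integer weights, the tolerance disappears altogether (Corollary 1).

Section 2 compares the result with earlier work, and Section 3 describes the network. The main work is in Section 4, which treats the selection of machines from a finite list. Section 5 applies it to (SA), and Section 6 discusses what remains open.

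## 2. Review of the literature

The algorithm of Boxma et al. (1990) rests on the marginal analysis of Fox (1966). Frenk, Labbé, van Vliet and Zhang (1994) gave algorithms for machine allocation with worst-case ratios $2$ and $3/2$. Hochbaum (1995) gave a fully polynomial approximation scheme for the maximization form of the nonlinear knapsack problem. For $J$ variables it takes time $\tilde O(\varepsilon^{-2}(J+\varepsilon^{-2}))$.

Later progress concerns the 0–1 knapsack problem with $n$ items. Chen, Lian, Mao and Zhang (2024) and Mao (2024) reached time $\tilde O(n+\varepsilon^{-2})$. Any smaller exponent implies a subquadratic algorithm for $(\min,+)$-convolution (Cygan et al., 2019), and such an algorithm was found by Alman and Vassilevska Williams (2026).

The work closest to ours is that of Chen, Lian, Mao and Zhang (2026). They show that a deterministic convolution algorithm with exponent $\alpha$ gives a knapsack scheme for integer data in time $\tilde O(n+\varepsilon^{-\alpha})$. The smallest applicable value of which we are aware is $\alpha=1.834$, due to Liu and reported by Zhou (2026). Applied to the finite problem of our Section 5, their scheme gives the guarantee of Theorem 2 with $\varepsilon^{-\alpha}$ in place of $\varepsilon^{-12/7}$. Their paper also yields exponent $3/2+o(1)$ if the constraint may be violated by a factor $1+\varepsilon$. That is preferable when $\eta$ is as large as $\varepsilon$, but its running time is polynomial in the inverse tolerance.

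We use no fast convolution, and we do not improve the bound for arbitrary knapsack instances. The saving comes from measuring the error against the total cost of all items. A similar distinction separates Partition from Subset Sum in Mucha, Węgrzycki and Włodarczyk (2019).

Several of our tools have precedents.

- Random splitting of items is used by Bringmann (2017), Cygan et al. (2019), and Bringmann and Cassis (2023). We bundle very cheap items as in Chen et al. (2024).
- Lemma 2 is a simple case of pipage rounding (Ageev and Sviridenko, 2004). Lemma 3 is a version of the square-root rate for approximating convex curves (see Rote, 1992).
- Covering the item sizes by a few grids is an idea of Chan (2018).
- Reading interpolation as a random transition is standard in stochastic control (Kushner and Dupuis, 2001). The traceback in Algorithm 2 uses a pessimistic estimator in the sense of Raghavan (1988).

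Our contribution lies in two combinations of these tools. For cheap items we store a concave curve over each unit of cost, so that the precision required at a node of a random splitting tree offsets the imbalance at that node. For expensive items we interpolate on Chan's grids, so that $q$ items need a mesh only about $q^{1/4}$ times finer than the permitted error.

## 3. Analysis of the network

We use the model of Boxma et al. (1990). In equilibrium, workstation $j$ is an M/M/$m_j$ queue with offered load $\rho_j=\lambda_j/\mu_j>0$. Stability requires $m_j\ge m_j^{\mathrm L}=\lfloor\rho_j\rfloor+1$, and we put $N=\sum_j m_j^{\mathrm L}$. With $k$ machines, the mean number of products present is $L_j(k)=\rho_j+Q_j(k)$, where
$$Q_j(k)=\frac{\rho_j^k}{k!}\,\frac{\rho_jk}{(k-\rho_j)^2}\left(\sum_{i=0}^{k-1}\frac{\rho_j^i}{i!}+\frac{\rho_j^k}{k!}\,\frac{k}{k-\rho_j}\right)^{-1}.\tag{3.1}$$
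The function $L_j$ is convex and decreasing on the integers $k\ge m_j^{\mathrm L}$ (Dyer and Proll, 1977).

A product at workstation $j$ has value $v_j>0$. Installing $k$ machines there costs $F_j(k)$, where $F_j$ is positive, convex and nondecreasing. We write
$$F(m)=\sum_{j=1}^JF_j(m_j),\qquad L(m)=\sum_{j=1}^Jv_jL_j(m_j).$$
Our growth condition is that, for a fixed $d\geq 0$,
$$F_j(2k)\le2^dF_j(k)\qquad(k\ge m_j^{\mathrm L},\ j=1,\dots,J).\tag{3.2}$$
It holds for all polynomials of degree at most $d$ with nonnegative coefficients. It does not restrict the ratio between prices at different workstations.

Besides convexity, we need one fact about the queues.

**Lemma 1.** *If $k\ge6m_j^{\mathrm L}$, then $Q_j(k)\le\rho_j2^{-k}$.*

**Proof.** The last factor in (3.1) is at most $1$. Since $k\ge6\rho_j$ and $k\ge6$, we have $k/(k-\rho_j)^2\le36/(25k)\le1$ and $\rho_j^k/k!\le(e\rho_j/k)^k\le2^{-k}$. □

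Running times count operations on real numbers. Arithmetic, comparisons, rounding down, exponentials, logarithms and uniform random draws have unit cost. So does an evaluation of $F_j$ or $L_j$. No oracle for $L_j$ is needed for the bound $\tilde O(N+\varepsilon^{-12/7})$, as we explain after Theorem 2.

## 4. The machine selection problem

Let $I$ be a set of $n$ items with costs $a_i>0$ and gains $g_i\ge0$. We write $a(T)$ and $g(T)$ for the totals over $T\subseteq I$. Given a demand $D\le g(I)$, consider
$$\text{(MS)}\qquad\text{Minimize } a(T)\quad\text{subject to}\quad g(T)\ge D,\quad T\subseteq I.$$
We shall solve (MS) with a cost error of $\varepsilon a(I)$ and a gain error of $\eta g(I)$. In this section $\tilde O$ hides a polynomial in $\log(n/(\varepsilon\eta))$.

We draw cost on the $x$-axis and gain on the $y$-axis. A *chain* is the graph of a concave, nondecreasing, piecewise linear function on a closed interval, given by its vertices. Collinear vertices are allowed, and so is a single point. The *width* of a chain or segment is its extent in the $x$-direction.

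The *sum* of two chains is formed by marginal analysis: start at the sum of the left endpoints, and merge the two lists of edges in order of nonincreasing slope. This takes linear time. Each vertex of the result is a sum of two vertices, one from each chain. Any sum of two points, one from each chain, lies on or below the result.

The first lemma moves many points to vertices at a small total cost.

**Lemma 2.** *For $i=1,\dots,r$, let $z_i$ lie on a nonvertical segment of width at most $1$, possibly a single point. There are endpoints $e_i$ of these segments such that*
$$\sum_{i=1}^r y(e_i)\ge\sum_{i=1}^r y(z_i),\qquad\Big|\sum_{i=1}^k\big(x(e_i)-x(z_i)\big)\Big|\le1\quad(k=1,\dots,r).$$

**Proof.** Introduce the points in order, keeping at most one of them in the interior of its segment. When two are interior, slide them by opposite amounts in the $x$-direction until one reaches an endpoint. Their total $y$ changes linearly, so we can choose a direction in which it does not decrease. At the end, move the remaining interior point, if any, to its higher endpoint.

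Just after point $k$ has been treated, the first $k$ points have their original total $x$. At most one of them moves later, and it stays on its segment. □

In particular, the total $x$ of any run of consecutive points changes by at most $2$. The second lemma keeps chains short.

**Lemma 3.** *Consider a chain of width at most $s$ with heights in $[0,1]$. Let $0<\xi\le\min\{1,s\}$ and $0<\tau\le1$. The edges can be divided into*
$$O\big(s+\sqrt{s/\xi}\,\log(2/(\xi\tau))\big)$$
*blocks of consecutive edges, each found by binary search, with two properties.*

(i) *Every block is a single edge or has width at most $1$.*

(ii) *For every point $(x,y)$ of a block, the chord of that block contains a point $(x',y')$ with $x\le x'\le x+\xi$ and $y'\ge y-\tau$.*

**Proof.** Put $\ell=\min\{1,\sqrt{s\xi}\}$, so that $\xi\le\ell$. Edges of slope at least $1/\xi$ form the steep class, and edges of slope below $\tau$ form the flat class. Divide the remaining slopes into geometric intervals of ratio $1+\xi/\ell$. This gives $O((\ell/\xi)\log(2/(\xi\tau)))$ classes, each consisting of consecutive edges.

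Within a class, repeatedly take the longest initial run of width at most $\ell$, or a single edge if that edge is wider than $\ell$. Two successive blocks of one class have total width above $\ell$. The number of blocks therefore exceeds the number of classes by at most $2s/\ell$. This proves the count and (i).

Property (ii) is trivial for a single edge, so consider a block of width at most $\ell$. A steep block has width at most $\xi$, and we take its right endpoint. A flat block rises by at most $\tau$, and we take $x'=x$.

Any other block has slopes in some interval $[\gamma,(1+\xi/\ell)\gamma]$ with $\gamma>0$. Take the point of the chord with $y'=y$. The chord lies below the chain, so $x'\ge x$. If $(x_0,y_0)$ is the left endpoint of the block, then
$$x'-x_0\le(y-y_0)/\gamma\le(1+\xi/\ell)(x-x_0)\le x-x_0+\xi.\qquad\square$$

Replacing the blocks by their chords will be called *thinning*. The result is again a chain.

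For the next two algorithms we assume that
$$a_i\ge1\ \ (i\in I),\qquad a(I)\le P,\qquad g(I)=1,\tag{4.1}$$
where $P\ge8$ is a power of two. The proof of Theorem 1 will arrange this with $P=\tilde O(1/\varepsilon)$. Put
$$p=P^{3/7},\qquad H=2\log_2P+2,\qquad \delta=\eta/3.$$
An item is *cheap* if $a_i\le p$, and *expensive* otherwise.

The cheap items are combined along a random binary tree. A *record* is a point $(x,y)$ labelled by a set $T$ with $a(T)\le x$ and $g(T)=y$. Adding two records unites their sets. A set is stored through pointers to its two parts, together with its cost. Each node $u$ of the tree holds, for every integer $k\ge0$, at most one chain $C_u(k)$. This chain lies over $[k,k+1]$, and its vertices are records.

**Algorithm 1**

1. If there are no cheap items, return $\{\emptyset\}$. Otherwise assign the cheap items independently and uniformly to the leaves of a complete binary tree of depth $H$. Report failure if two share a leaf. Let $I_u$ be the set of items below node $u$, and let $A_u=a(I_u)$. Only nodes with $I_u\neq\emptyset$ are created.
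2. A leaf with item $i$ receives two one-point chains: $C_u(0)$ is the record $(0,0)$ of $\emptyset$, and $C_u(\lfloor a_i\rfloor)$ is the record $(a_i,g_i)$ of $\{i\}$.
3. Work upwards. A node with one child inherits its chains. At a node $u$ with two children $u',u''$, do the following.

   (a) Form the sum of $C_{u'}(k)$ and $C_{u''}(l)$ for all pairs with
   $$|k-l|\le B_u:=2\sqrt{HpA_u}+10H+1,$$
   and collect the vertices of these sums.

   (b) For each $k$, take the collected records with $k\le x<k+1$, if there are any. Add a copy of the highest one with its $x$-coordinate raised to $k+1$, and form the upper concave envelope.

   (c) Thin this chain with $s=1$, $\xi=A_u/P$ and $\tau=\delta/P$. The result is $C_u(k)$.
4. Return the list $\mathcal L$ of sets that label the vertices at the root.

The extra copy in Step 3(b) makes the envelope nondecreasing.

**Lemma 4.** *Under (4.1), Algorithm 1 takes $\tilde O(P^{3/2}p^{1/2})$ operations. For any fixed set $S$ of cheap items, with probability at least $3/4$ it returns a list containing a set $T$ with $a(T)\le a(S)+5H$ and $g(T)\ge g(S)-\delta$.*

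**Proof.** Call a node with two children a branching node. There are $|I_u|-1<A_u$ of them in the subtree of $u$, and each raises an $x$-coordinate by at most $1$. Thus all records at $u$ have $x\le2A_u$, and $u$ holds $O(A_u)$ chains. By Lemma 3, each has $\tilde O(\sqrt{P/A_u})$ vertices.

At a branching node, let $A'$ be the smaller of $A_{u'}$ and $A_{u''}$. Step 3(a) treats $O(A'B_u)$ pairs, each in $\tilde O(\sqrt{P/A'})$ operations. Sorting, forming envelopes and thinning add logarithmic factors. The work at $u$ is therefore
$$\tilde O\big(\sqrt{A'P}\,\sqrt{pA_u}\big)=\tilde O\big(A_u\sqrt{pP}\big).$$
At each depth the numbers $A_u$ add up to at most $P$, which gives the time bound.

There are at most $P$ items, so two share a leaf with probability at most $P^22^{-H-1}=1/8$. Given $I_u$, the difference $a(S\cap I_{u'})-a(S\cap I_{u''})$ is a sum of independent symmetric terms $\pm a_i$, whose squares add up to at most $pA_u$. By the inequality of Hoeffding (1963), its absolute value exceeds $z$ with probability at most $2\exp(-z^2/(2pA_u))$. Hence
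$$|a(S\cap I_{u'})-a(S\cap I_{u''})|\le2\sqrt{HpA_u}\tag{4.2}$$
holds at all branching nodes, except with probability at most $2^{H+1}e^{-2H}\le1/8$. Assume that no leaf is shared and that (4.2) holds throughout.

We claim that for $t=H,\dots,0$ one can choose a stored record $R_u$ at every node $u$ of depth $t$ so that two conditions hold. First, for every node $w$ of depth at most $t$,
$$\Big|\sum_{u}x(R_u)-a(S\cap I_w)\Big|\le5(H-t),\tag{4.3}$$
where the sum is over the nodes of depth $t$ in the subtree of $w$. Second, the total $y$ of the chosen records is at least $g(S)-b_t\delta/P$, where $b_t$ counts the branching nodes of depth at least $t$.

For $t=H$, choose the records of the sets $S\cap I_u$. Suppose that the choice has been made at depth $t+1$. A node of depth $t$ with one child keeps the record of that child, and is treated as a one-point segment below.

At a branching node $u$, let $R_{u'}$ belong to $C_{u'}(k)$ and $R_{u''}$ to $C_{u''}(l)$. From (4.2), and from (4.3) for $w=u'$ and $w=u''$, we get
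$$|k-l|\le|x(R_{u'})-x(R_{u''})|+1\le B_u.$$
The sum of these two chains is therefore formed in Step 3(a). Order the nodes of depth $t$ from left to right, start from the points $R_{u'}+R_{u''}$, and make three changes.

1. Raise each point vertically to its sum chain. The edges of that chain have width at most $1$, so Lemma 2 moves all the points to collected records.
2. Raise each of these vertically to its envelope from Step 3(b), and move it to the thinned chain by Lemma 3(ii).
3. Apply Lemma 2 again to reach vertices of the thinned chains. These are the records $R_u$.

The nodes of depth $t$ in the subtree of $w$ are consecutive. Their total $x$ therefore changes by at most $2$ in the first change, by at most $\sum_uA_u/P\le1$ in the second, and by at most $2$ in the third. The total $y$ over the whole level falls only in the second change, by at most $\delta/P$ per branching node. This proves the claim.

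Since $b_0<P$, the set labelling the record chosen at the root has the required properties. □

We turn to the expensive items. Their number $\nu$ is at most $q=P/p$. We add them by dynamic programming over the budget, interpolating linearly between grid points. Most steps use a grid that nearly divides the cost of the current item, and so cause very little error. Put
$$\beta=\ln(6/\delta),\qquad\theta=q^{-1/2},\qquad r=\lceil2\sqrt q\,\ln(8q)\rceil,\qquad h=\frac1{\beta\sqrt{\sqrt q+r}}.$$
Then $h\le\beta h\le1$ and $1/h=\tilde O(q^{1/4})$.

The algorithm receives a list $\mathcal L$ of sets of cheap items and a demand $D'>2\delta$. It uses a fictitious set $\bot$ with $a(\bot)=-\infty$ and $g(\bot)=-1$.

**Algorithm 2**

1. Draw $r$ independent uniform numbers $f$ from $[1/h,2/h]$. Assign each expensive item $i$ to one of them for which the fractional part of $fa_i$ is at most $\theta$. Report failure if this is impossible.
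2. Number the expensive items $1,\dots,\nu$ so that items with the same $f$ are consecutive. Let $G_0=h\mathbb Z$, and let $G_t=f^{-1}\mathbb Z$ for the $f$ of item $t$. Put $\sigma_0=0$ and
$$\sigma_t=\sigma_{t-1}+\begin{cases}\beta^2h^2\theta&\text{if }G_t=G_{t-1},\\ \beta^2h^2&\text{otherwise.}\end{cases}$$
3. Define
$$V_0(x)=\max\{g(T):T\in\mathcal L\cup\{\bot\},\ a(T)\le x\}\qquad(x\in G_0),$$
$$V_t(x)=\max\{V_{t-1}(x),\ g_t+V_{t-1}(x-a_t)\}\qquad(x\in G_t),\tag{4.4}$$
and extend each $V_t$ linearly between consecutive points of $G_t$. Compute $V_\nu$ on $G_\nu\cap[0,2P]$.
4. Let $x_\nu$ be the least of these points with $V_\nu(x_\nu)\ge D'-\delta$, and report failure if there is none. Put $\pi_\nu=\delta e^{-\beta x_\nu-1}$.
5. For $t=\nu,\dots,1$, do the following. If the second term attains the maximum in (4.4) at $x_t$, select item $t$ and put $(\bar a_t,\bar g_t)=(a_t,g_t)$. Otherwise put $(\bar a_t,\bar g_t)=(0,0)$. Set $\pi_{t-1}=\pi_te^{\beta\bar a_t}$. Among the one or two points of $G_{t-1}$ used to interpolate at $x_t-\bar a_t$, let $x_{t-1}$ maximize
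$$V_{t-1}(x)-\pi_{t-1}e^{\beta x+\sigma_{t-1}}.$$
6. Return the union $T$ of the selected items and a set $T_0$ attaining $V_0(x_0)$.

**Lemma 5.** *Under (4.1), Algorithm 2 takes $\tilde O(|\mathcal L|+Pq^{5/4})$ operations. Any output $T$ is a subset of $I$ with $g(T)\ge D'-2\delta$. Suppose that $S$ is the union of some $S_0\in\mathcal L$ and a set of expensive items, and that $g(S)\ge D'$. Then, with probability at least $7/8$, the algorithm returns a set with $a(T)\le a(S)+3$.*

**Proof.** In passing from $V_t$ to $V_{t-1}$, the interval of arguments needed grows by at most $a_t+2h$. Its length thus never exceeds $5P$, and each table has $O(P/h)$ entries. The tables take $\tilde O(|\mathcal L|+qP/h)$ operations, which also covers the $O(qr)$ operations of Step 1.

The number $fa_i$ is uniform on an interval of length $a_i/h\ge1$. Its fractional part is therefore at most $\theta$ with probability at least $\theta/2$. Step 1 fails with probability at most $qe^{-r\theta/2}\le1/8$. Assume that it succeeds. The grid changes at most $r$ times, so
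$$\sigma_\nu\le\beta^2h^2(q\theta+r)=1.$$

Let $x\in G_t$, and let $z$ be $x$ or $x-a_t$. Let $Z$ be the random variable with mean $z$ that is supported on the neighbouring points of $G_{t-1}$, with $Z=z$ if $z\in G_{t-1}$. Then $V_{t-1}(z)=\mathrm E\,V_{t-1}(Z)$.

The variance of $Z$ is the product of the distances from $z$ to its two neighbours, which is at most $h^2$. If $G_t=G_{t-1}$, then $z$ is within $\theta h$ of the grid, and the variance is at most $\theta h^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we obtain in both cases
$$\mathrm E\,e^{\pm\beta(Z-z)}\le e^{\sigma_t-\sigma_{t-1}}.\tag{4.5}$$

We first bound $x_\nu$. Let $S_t$ consist of $S_0$ and the items of $S$ among $1,\dots,t$. We claim that
$$V_t(x)\ge g(S_t)-2e^{\sigma_t+\beta(a(S_t)-x)}\qquad(x\in G_t).\tag{4.6}$$
For $t=0$ and $x\ge a(S_0)$, we have $V_0(x)\ge g(S_0)$. For $t=0$ and $x<a(S_0)$, the right side is at most $-1\le V_0(x)$. For the induction step, take the term of (4.4) that agrees with $S$ on item $t$. Apply (4.6) for $t-1$ at $Z$, and take expectations using (4.5) with the minus sign.

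At the first point $x\ge a(S)+1$ of $G_\nu$, (4.6) gives $V_\nu(x)\ge D'-2e^{1-\beta}\ge D'-\delta$. This point is at most $a(S)+2\le2P$. Hence Step 4 succeeds and
$$x_\nu\le a(S)+2.\tag{4.7}$$

It remains to examine the output. This part of the argument does not involve $S$. Put
$$\Psi_t=V_t(x_t)-\pi_te^{\beta x_t+\sigma_t}.$$
The maximum in Step 5 is at least the expectation over $Z$, for $z=x_t-\bar a_t$. By (4.5) with the plus sign, $\Psi_{t-1}\ge\Psi_t-\bar g_t$. Moreover, $a(T_0)\le x_0$ gives $\Psi_0\le g(T_0)-\pi_0e^{\beta a(T_0)}$. Combining these inequalities, we find
$$g(T)-\pi_\nu e^{\beta a(T)}\ \ge\ \Psi_\nu\ \ge\ D'-2\delta\ >\ 0.\tag{4.8}$$
If $T_0$ were $\bot$, then $g(T)\le0$, contrary to (4.8). Thus $T\subseteq I$ and $g(T)\ge D'-2\delta$.

Finally, (4.8) gives $\pi_\nu e^{\beta a(T)}\le1$, that is, $e^{\beta(a(T)-x_\nu)}\le e/\delta\le e^\beta$. Hence $a(T)\le x_\nu+1$, and (4.7) completes the proof. □

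The threshold $p$ was chosen to make the two running times equal.

**Theorem 1.** *Let $0<\varepsilon,\eta\le1/2$, and let $T^*$ be optimal for* (MS). *In $\tilde O(n+\varepsilon^{-12/7})$ operations a randomized algorithm finds a set $T$ with $g(T)\ge D-\eta g(I)$. With probability at least $1/2$, it also satisfies $a(T)\le a(T^*)+\varepsilon a(I)$.*

**Proof.** If $D\le\eta g(I)$, return the empty set. Otherwise let $P\ge8$ be the least power of two with $5H+6\le\varepsilon(P-1)$. Then $P=O(\varepsilon^{-1}\log(1/\varepsilon))$. Scale the data so that $g(I)=1$ and $a(I)=P-1$.

Sort the items of cost below $1$ by nonincreasing $g_i/a_i$. Bundle them in this order, closing a bundle as soon as its cost reaches $1$. If the last bundle costs less than $1$, charge $1$ for it. With the bundles regarded as items, (4.1) holds.

Let $X$ be the set of items of $T^*$ that were bundled. The shortest initial sequence of bundles with true cost at least $a(X)$ has gain at least $g(X)$, by the ordering. It is charged at most $a(X)+3$. The new instance thus has a set $S$ with $a(S)\le a(T^*)+3$ and $g(S)\ge D$, and $S$ does not depend on any random choice.

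Run Algorithm 1, and then Algorithm 2 with $D'=D-\delta>2\delta$. If either fails, return $I$. The output always has gain at least $D-3\delta=D-\eta$.

Apply Lemma 4 to the cheap part of $S$. Then apply Lemma 5 to the resulting member of $\mathcal L$, together with the expensive part of $S$. With probability at least $5/8$, the output costs at most
$$a(T^*)+3+5H+3\le a(T^*)+\varepsilon(P-1).$$
Unpacking the bundles does not raise the cost. The running time follows from $P^{3/2}p^{1/2}=Pq^{5/4}=P^{12/7}$. □

**Corollary 1.** *Consider a 0–1 knapsack instance with $n$ items, positive profits of total $\Pi$, positive integer weights of total $W$, and integer capacity $C\ge 0$. A randomized algorithm finds a packing of weight at most $C$ whose profit, with probability at least $1/2$, is within $\varepsilon\Pi$ of the optimum. It takes $(n+\varepsilon^{-12/7})\,\mathrm{polylog}(nW/\varepsilon)$ operations.*

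**Proof.** Apply Theorem 1 to the items left out, with profits as costs, weights as gains, $D=W-C$ and $\eta=1/(2W)$. An integer gain of at least $D-1/2$ is at least $D$. □

## 5. The server allocation problem

We return to the network and to the problem
$$\text{(SA)}\qquad\text{Minimize }F(m)\quad\text{subject to}\quad L(m)\le W_{\mathrm T},\quad m_j\ge m_j^{\mathrm L},\quad m_j\text{ integer}.$$
It is feasible exactly when $W_{\mathrm T}>\sum_jv_j\rho_j$, which we assume.

The algorithm confines the allocation between two vectors $m^-$ and $m^+$. It groups the machines between them into blocks, and treats the blocks as the items of (MS).

**Algorithm 3**

1. Let $K$ be the least power of two with $K\ge\max\{6,\log_2(2/\eta)\}$. Put
$$m^+=Km^{\mathrm L},\qquad W'=(1+\eta/2)W_{\mathrm T},\qquad\varepsilon'=\frac{\varepsilon}{2K^d},\qquad\eta'=\frac{\eta}{8J}.$$
2. For each $j$, find by binary search the least $b_j\in[m_j^{\mathrm L},m_j^+]$ with $v_jL_j(b_j)\le W'$, and the greatest $m_j^-\le m_j^+$ with $F_j(m_j^-)=F_j(b_j)$. Put $D=L(m^-)-W'$. If $D\le0$, return $m^-$.
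3. Put $A=F(m^+)-F(m^-)$ and $\Gamma=L(m^-)-L(m^+)$. For each $j$, consider the chain with vertices
$$\left(\frac{2\,(F_j(k)-F_j(m_j^-))}{\varepsilon'A},\ \frac{v_j\,(L_j(m_j^-)-L_j(k))}{\Gamma}\right),\qquad m_j^-\le k\le m_j^+.$$
Let $s_j$ be its width. Divide it into blocks by Lemma 3, with $\xi=1/J$, $s=s_j+\xi$ and $\tau=\eta'/J$. Vertices are evaluated only when a binary search needs them.
4. Make each block an item. Its cost is the increase of $F_j$ over the block, and its gain is the decrease of $v_jL_j$. Apply Theorem 1 with demand $D-\eta'\Gamma$ and accuracies $\varepsilon',\eta'$.
5. Return $m$, where $m_j$ is $m_j^-$ plus the number of edges in the selected blocks of workstation $j$.

**Theorem 2.** *Suppose that the costs satisfy (3.2) for a fixed $d$. Let $c^*$ be optimal for* (SA), *and let $0<\varepsilon,\eta\le1/2$. Algorithm 3 returns an allocation $m$ with $L(m)\le(1+\eta)W_{\mathrm T}$. With probability at least $1/2$,*
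$$F(m)\le F(c^*)+\varepsilon F(m^{\mathrm L})\le(1+\varepsilon)F(c^*).$$
*The number of operations and function evaluations is at most*
$$\big(\min\{N,\,J\varepsilon^{-1/2}\}+\varepsilon^{-12/7}\big)\,\mathrm{polylog}\big(N/(\varepsilon\eta)\big),$$
*where the polynomial depends only on $d$.*

**Proof.** Let $c'$ be the componentwise minimum of $c^*$ and $m^+$. Lemma 1 gives $Q_j(m_j^+)\le\rho_j\eta/2$, so
$$L(c')\le L(c^*)+\frac\eta2\sum_jv_j\rho_j\le W'.$$
Hence $b_j$ exists and $b_j\le c_j'$. Let $c$ be the componentwise maximum of $c'$ and $m^-$. The machines added in this step cost nothing. Thus
$$m^-\le c\le m^+,\qquad F(c)\le F(c^*),\qquad L(c)\le W'.$$
If $D\le0$, the output $m^-$ has the stated properties. Otherwise $c\ne m^-$. By convexity and the choice of $m^-$, every machine between $m^-$ and $m^+$ has positive cost. It follows that $A>0$ and $\Gamma\ge D>0$. The convexity of $F_j$ and $L_j$ shows that the curves in Step 3 are chains.

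The allocation $c$ determines one vertex on each chain. If this vertex is interior to a block, then the block has width at most $1$, and we move the vertex to the chord by Lemma 3(ii). These moves raise the total $x$ by at most $1$ and lower the total $y$ by at most $\eta'$. Lemma 2 then takes the points to block ends and raises the total $x$ by at most $1$ more.

In the original units, we have found a set of blocks with cost at most $F(c)-F(m^-)+\varepsilon'A$ and gain at least $D-\eta'\Gamma$. All blocks together have cost $A$ and gain $\Gamma$. By Theorem 1, the set $T$ selected in Step 4 satisfies $g(T)\ge D-2\eta'\Gamma$. With probability at least $1/2$, it also satisfies
$$a(T)\le F(c^*)-F(m^-)+2\varepsilon'A.$$

At each workstation, earlier machines cost no more and save no less WIP than later ones. Step 5 therefore gives
$$F(m)\le F(m^-)+a(T),\qquad L(m)\le L(m^-)-g(T).$$
Since $\Gamma\le L(m^-)\le JW'\le2JW_{\mathrm T}$, we have
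$$L(m)\le W'+2\eta'\Gamma\le(1+\eta)W_{\mathrm T}.$$
By (3.2), $A\le F(Km^{\mathrm L})\le K^dF(m^{\mathrm L})$. Hence $2\varepsilon'A\le\varepsilon F(m^{\mathrm L})$, which proves the cost bound.

There are at most $KN$ blocks, since there are at most $KN$ edges. On the other hand, $\sum_js_j=2/\varepsilon'$, and the Cauchy–Schwarz inequality gives
$$\sum_j\sqrt{(s_j+\xi)/\xi}\le J\sqrt{2/\varepsilon'+1}.$$
By Lemma 3, the number of blocks is therefore also $\tilde O(\varepsilon^{-1}+J\varepsilon^{-1/2})$. Each block is found with $O(\log(KN))$ evaluations. Since $K=O(\log(1/\eta))$, Theorem 1 gives the stated running time. □

Taking the cheapest output of $t$ independent runs lowers the failure probability to $2^{-t}$. If no oracle for $L_j$ is available, all its values up to $m_j^+$ can be tabulated from (3.1) by updating $\rho_j^k/k!$ and its partial sums. This takes $O(KN)$ operations in all, so the bound $\tilde O(N+\varepsilon^{-12/7})$ includes the queueing calculations.

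Condition (3.2) was used only to bound $A$. Without it, the choice $\varepsilon'=\varepsilon/2$ gives the same time and WIP bounds and, with probability at least $1/2$,
$$F(m)\le F(c^*)+\varepsilon\big(F(Km^{\mathrm L})-F(m^{\mathrm L})\big).$$

A designer who accepts no excess WIP can tighten the target slightly. The cost guarantee then survives for nearly all targets. Let $\Phi(W)$ be the optimal cost for target $W$.

**Corollary 2.** *Assume (3.2), and let $W_0$ be a feasible target. For $W\ge(1+\eta)W_0$, Algorithm 3 with target $W/(1+\eta)$ returns an allocation with $L(m)\le W$. With probability at least $1/2$ its cost is at most $(1+\varepsilon)^2\Phi(W)$, unless $W$ belongs to a set $E$ with*
$$\int_E\frac{\mathrm dW}{W}\le\frac{2\eta}{\varepsilon}\,\ln\frac{\Phi(W_0)}{F(m^{\mathrm L})}.$$

**Proof.** Let $E$ consist of the targets $W\ge(1+\eta)W_0$ with $\Phi(W/(1+\eta))>(1+\varepsilon)\Phi(W)$. By Theorem 2, only the bound on $E$ needs proof.

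Put $\varphi(t)=\ln\Phi(e^t)$, $t_0=\ln W_0$ and $\gamma=\ln(1+\eta)\le\eta$. The function $\varphi$ is nonincreasing and at least $\ln F(m^{\mathrm L})$. By telescoping,
$$\int_{t_0+\gamma}^\infty\big(\varphi(t-\gamma)-\varphi(t)\big)\,\mathrm dt\le\gamma\ln\frac{\Phi(W_0)}{F(m^{\mathrm L})}.$$
The integrand is nonnegative, and it exceeds $\ln(1+\varepsilon)\ge\varepsilon/2$ whenever $e^t\in E$. □

## 6. Conclusions and suggestions for further research

For costs satisfying (3.2), the one-machine gap of marginal analysis can be reduced to a relative error $\varepsilon$ in $\tilde O(\min\{N,J\varepsilon^{-1/2}\}+\varepsilon^{-12/7})$ operations. The algorithm is randomized, and it meets the WIP target up to a tolerance on which the running time depends polylogarithmically.

Only convexity and the decay in Lemma 1 were taken from queueing theory. The method should therefore carry over to other separable performance measures for which these two properties can be established.

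We have counted arithmetic operations and have not analysed bit complexity. We do not know whether the same exponent can be reached deterministically, or with no tolerance at all for real data. Nor have we shown that $12/7$ is optimal. It is the point at which the bounds $P^{3/2}p^{1/2}$ and $P(P/p)^{5/4}$ meet, so a polynomial saving in either one for $p$ near $P^{3/7}$ would lower it.
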